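\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Haus}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\ovs}{\overline\sigma}
\newcommand{\Xr}{X_{\rm reg}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[The Gaussian Limit for Curved Slices]{The Gaussian Limit for Means over Curved Slices of High-Dimensional Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We intersect high-dimensional spheres with a possibly singular semialgebraic set of finite codimension in an abstract Wiener space, and show that the means over these slices converge to the mean for the Gaussian surface measure of the set. The integrand is a continuous function of infinitely many variables, subject to a Gaussian growth bound, times a bounded Borel function of finitely many real-analytic functionals. The same holds for the zero set of a sign-changing entire function of moderate growth, but not for every closed analytic hypersurface.
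\end{abstract}

\maketitle

\section{Introduction}

The Gaussian Radon transform \cite{HS} integrates a function over the affine subspaces of an infinite-dimensional space. Peterson and Sengupta \cite{PS1} obtained it from Euclidean geometry. They cut the sphere $S^{N-1}(\sqrt N)$ by an affine subspace $L\subset l^2$ of finite codimension, and averaged a bounded Borel function of the first $k$ coordinates over the slice. Provided $L$ projects onto $\R^k$, these averages converge to the Gaussian integral over $L$. Their proof rests on the fact that a flat slice is again a round sphere, so that its marginals can be computed.

In this paper we prove the limit formula for curved slices, which need not have any symmetry and may be singular. We also allow the integrand to depend on infinitely many variables, and we make no surjectivity assumption.

\subsection{Summary of results}
Let $(H,B,\mu)$ be an abstract Wiener space, with the norm $|\cdot|$ of $B$ bounded on $H$ by the Hilbert norm. Let $S_N$ be the sphere of radius $\sqrt N$ in the span of the first $N$ vectors of an orthonormal basis of $H$. Let $X\subset B$ be defined by finitely many continuous polynomial equations and inequalities, and suppose that near at least one of its points $X$ is a submanifold of finite codimension. Write $\ovs_N$ for the normalized Euclidean surface measure on $X\cap S_N$.

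Our main result (Theorem \ref{T:main}) is that the Gaussian surface measure of $X$ is finite and nonzero, and that its normalization $\mu_X$ satisfies
\begin{equation}\label{E:intro}
\lim_{N\to\infty}\int_{X\cap S_N}f(x)\,\phi(\Phi(x))\,d\ovs_N(x)=\int_X f(x)\,\phi(\Phi(x))\,d\mu_X(x).
\end{equation}
Here $f$ is continuous on $B$ with $|f(x)|\le Ce^{a|x|^2}$ for some $a<1/2$, the map $\Phi:B\to\R^k$ is real analytic, and $\phi$ is a bounded Borel function. The convergence is uniform over $|\phi|\le1$. The theorem of \cite{PS1} is the case in which $X$ is affine, $f=1$, and $\Phi$ is a coordinate projection mapping $X$ onto $\R^k$.

Formula (\ref{E:intro}) also holds when $X$ is the zero set of an entire function that changes sign and satisfies the growth condition (\ref{E:growth}). For a $C^1$ map with a growth bound on its derivative, we prove convergence of the area integrals of $f$ in the mean over all level sets (Theorem \ref{T:levels}). Examples in subsection \ref{ss:ex} show that (\ref{E:intro}) can fail for a closed analytic hypersurface of finite Gaussian area. It can also fail on a paraboloid if $\phi$ is only assumed to lie in every $L^p$, $p<\infty$.

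\subsection{Related literature}
The closest work is \cite{PS1}, which followed the hyperplane case of Sengupta \cite{Sen}. Peterson and Sengupta \cite{PS2} then admitted $\phi\in L^p$, $p>1$, and Alam \cite{Alam} removed the surjectivity assumption for bounded continuous $\phi$. All of these results concern flat slices and finitely many coordinates. For the whole sphere, Diaconis and Freedman \cite{DF} gave total variation bounds for coordinate marginals, and Cutland and Ng \cite{CN} obtained Wiener measure from the uniform measure.

Gaussian surface measures in infinite dimensions were constructed by Goodman \cite{Go}, Airault and Malliavin \cite{AM}, and Feyel and de La Pradelle \cite{FP}, among others; see also \cite{DLT,WYZ}. We know of no earlier work that obtains them as limits of spherical areas for nonlinear sets depending on infinitely many variables.

Several ideas in our proof come from elsewhere. Taylor and Adler \cite{TA} proved the Gaussian kinematic formula by taking the large-$N$ limit of the kinematic formula on spheres. For sufficiently regular sets that depend on finitely many coordinates, the limit of the total area is in substance contained in their work. Taylor and Vadlamani \cite{TV} carried the Gaussian formula to nondegenerate smooth Wiener functionals by Malliavin calculus. Kane \cite{Kane} bounded the Gaussian area of an algebraic hypersurface by counting zeros along Gaussian circles. Proving convergence in variation along finite-dimensional fibers is the stratification method of \cite{DLS}. Dimension-free bounds on the small values of analytic functions, of which we prove a simple spherical form, appear in \cite{NSV}.

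\section{The Gaussian Limit for Curved Slices}\label{s:state}

Let $H$ be an infinite-dimensional real separable Hilbert space with norm $\norm\cdot$. Let $B$ be its completion in a measurable norm $|\cdot|$, scaled so that $|h|\le\norm h$, and let $\mu$ be the Gaussian measure on $B$. We regard $B^*$ as a dense subspace of $H$. For these notions see \cite{Bog}.

Fix any orthonormal basis $e_1,e_2,\ldots$ of $H$. Let $Z_N$ be the span of $e_1,\ldots,e_N$, let $P_N$ be the orthogonal projection onto $Z_N$, and put
$$S_N=\{x\in Z_N:\norm x^2=N\}.$$
By passing to subsequences, this covers every increasing sequence of finite-dimensional subspaces with dense union. If $g_1,g_2,\ldots$ are independent standard Gaussians, then $g=\sum g_ie_i$ converges almost surely in $B$ and has law $\mu$. We write $P_Ng$ for the partial sums, and $\gamma_d$ for the standard Gaussian density on $\R^d$.

A point $x_0$ of a set $X\subset B$ is {\em regular of codimension $m$} if there are an open neighborhood $U$ of $x_0$ and a Fr\'echet $C^1$ map $G:U\to\R^m$, with surjective derivative, such that $X\cap U=G^{-1}(0)$. We say that $X$ has {\em finite codimension} if it has a regular point. The {\em codimension} of $X$ is then the least codimension of a regular point.

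Given a Borel set $X$ and an integer $m\ge0$, let $\Xr$ be the set of regular points of codimension $m$. With $\Haus$ denoting Euclidean Hausdorff measure in $Z_N$, define
\begin{equation}\label{E:tau}
\tau_N(A)=\frac{\Haus^{N-1-m}(A\cap X\cap S_N)}{\Haus^{N-1}(S_N)}.
\end{equation}

The {\em Gaussian surface measure} $\rho_X$ is the measure carried by $\Xr$ and given by the usual graph formula, which we now recall. For $G$ as above, let
$$J_G(x)=\bigl(\det[\langle DG_i(x),DG_l(x)\rangle_H]\bigr)^{1/2}.$$
Since $B^*$ is dense in $B$, after shrinking $U$ there is a linear isometry $T:\R^m\to H$, with range in $B^*$, such that $DG(x)T$ is invertible on $U$. The adjoint $T^*$ extends continuously to $B$, and $y=g-TT^*g$ is independent of $T^*g$. For Borel $\chi\ge0$ vanishing outside $U$, we set
\begin{equation}\label{E:rho}
\int\chi\,d\rho_X=\E\sum_{u:\,G(Tu+y)=0}\gamma_m(u)\,\frac{(\chi J_G)(Tu+y)}{|\det DG(Tu+y)T|}.
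\end{equation}
The proof of Proposition \ref{P:local} shows that these local definitions agree. In finite dimensions (\ref{E:rho}) is Hausdorff measure weighted by the Gaussian density. For $m=0$ it is $\mu$ restricted to the interior of $X$.

A subset of $B$ is {\em semialgebraic} if it is a finite Boolean combination of sets $\{q>0\}$, where each $q$ is a continuous polynomial on $B$. A function $F:B\to\R$ is {\em entire of moderate growth} if it extends holomorphically to $B\oplus iB$ and $M(R)=\sup\{|F(x+ix')|:|x|+|x'|\le R\}$ satisfies
\begin{equation}\label{E:growth}
\log\log\bigl(e+M(R)\bigr)=o(R^2)\qquad\hbox{as }R\to\infty.
\end{equation}
We call $f:B\to\R$ {\em admissible} if it is continuous and $|f(x)|\le Ce^{a|x|^2}$ for some $C$ and some $0\le a<1/2$.

\begin{theorem}\label{T:main}
Let $X\subset B$ be either
\begin{itemize}
\item[(a)] a semialgebraic set of finite codimension $m$, or
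\item[(b)] the zero set of an entire function of moderate growth that takes both signs on $B$; in this case put $m=1$.
\end{itemize}
Then
\begin{equation}\label{E:area}
\lim_{N\to\infty}\tau_N(B)=\rho_X(B)\in(0,\infty).
\end{equation}
In particular, $X\cap S_N$ has dimension $N-1-m$ for large $N$. Let $\ovs_N=\tau_N/\tau_N(B)$ and $\mu_X=\rho_X/\rho_X(B)$. For every admissible $f$ and every real-analytic $\Phi:B\to\R^k$,
\begin{equation}\label{E:main}
\lim_{N\to\infty}\ \sup_{|\phi|\le1}\left|\int f\,(\phi\circ\Phi)\,d\ovs_N-\int f\,(\phi\circ\Phi)\,d\mu_X\right|=0,
\end{equation}
where the supremum is over Borel functions on $\R^k$.
\end{theorem}

In classical Wiener space, for example, $X$ may be the set of paths with $\omega(1)=0$ and $\int_0^1\omega^2\,dt=1$, or the set with $\int_0^1\cos\omega\,dt=1/2$, and $f$ may be the maximum of the path. The limit does not depend on the basis.

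\section{Great Spheres and Spherical Disintegration}

We use two descriptions of $\tau_N$. The first is global and controls the total mass. The second is local and gives densities.

\subsection{Random great spheres}
For $j\ge0$, let $\cL_j\simeq B^{j+1}$ be the space of linear maps $\eta:\R^{j+1}\to B$, with norm $|\eta|=\max_{t\in S^j}|\eta t|$. Here $S^j$ is the unit sphere. Let $\xi\in\cL_j$ have as its columns independent copies of $g$; its law has full support. For $N>j+1$ put
$$\xi_N=\sqrt N\,(P_N\xi)\bigl((P_N\xi)^*(P_N\xi)\bigr)^{-1/2}.$$
By rotation invariance, $\xi_N/\sqrt N$ is a uniformly distributed isometry of $\R^{j+1}$ into $Z_N$. Thus $\xi_N(S^j)$ is a uniformly distributed great $j$-sphere of $S_N$. Lemma \ref{L:frames} shows that
\begin{equation}\label{E:frames}
\xi_N\to\xi\ \hbox{ almost surely},\qquad \sup_N\E\,e^{a|\xi_N|^2}<\infty\quad\hbox{for }a<1/2.
\end{equation}

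We use the spherical Crofton formula \cite[3.2.48]{Fed}. If a Borel set $A\subset S_N$ is covered by countably many $C^1$ submanifolds of codimension $j$, and $f\ge0$ is Borel, then
\begin{equation}\label{E:crofton}
\frac1{\Haus^{N-1}(S_N)}\int_Af\,d\Haus^{N-1-j}=\kappa_{N,j}\,\E\sum_{t\in S^j:\ \xi_Nt\in A}f(\xi_Nt).
\end{equation}
Taking $A$ to be a great sphere determines the constant:
$$\kappa_{N,j}=\frac{\Gamma(N/2)}{2(\pi N)^{j/2}\,\Gamma((N-j)/2)}\longrightarrow\frac12(2\pi)^{-j/2}.$$

\subsection{Disintegration near a regular point}

\begin{prop}\label{P:local}
Let $x_0$ be a regular point of $X$, with defining map $G:U\to\R^m$. Let $\Phi:U\to\R^k$, $k\ge0$, be a $C^1$ map such that $K=(G,\Phi)$ has surjective derivative at $x_0$. Write $U_r=\{x:|x-x_0|<r\}$. If $r$ is small enough, then for every bounded continuous $\chi$ vanishing outside $U_r$,
\begin{equation}\label{E:local}
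\sup_{|\phi|\le1}\left|\int\chi\,(\phi\circ\Phi)\,d\tau_N-\int\chi\,(\phi\circ\Phi)\,d\rho_X\right|\to0.
\end{equation}
\end{prop}

\begin{proof}
Let $d=m+k$. Take any linear isometry $T:\R^d\to H$, with range in $B^*$, for which $A=DK(x_0)T$ is invertible. Choose $r$ so that $U_{3r}\subset U$, $DK$ is bounded on $U_{3r}$, and
\begin{equation}\label{E:quarter}
\norm{A^{-1}DK(x)T-I}\le1/4\qquad\hbox{on }U_{3r}.
\end{equation}
Throughout, $N$ is large.

{\em Coordinates.} The maps $T_N=P_NT(T^*P_NT)^{-1/2}$ are isometries of $\R^d$ into $Z_N$ and converge to $T$. Let $S_N'$ be the set of points of $S_N$ orthogonal to the range of $T_N$, and define
$$\Psi_N(u,y')=T_Nu+\bigl(1-\norm u^2/N\bigr)^{1/2}y',\qquad\norm u^2<N.$$
Let $y_N$ be the vector $(I-T_NT_N^*)P_Ng$, rescaled to have Hilbert norm $\sqrt N$. It is uniform on $S_N'$. By the law of large numbers, $y_N\to y=g-TT^*g$ almost surely in $B$. The spherical disintegration formula \cite[Theorem 3.1]{PS1} says that $\Psi_N(u,y_N)$ is uniform on $S_N$ when $u$ is independent of $y_N$ and has density
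$$p_N(u)=2\kappa_{N,d}\bigl(1-\norm u^2/N\bigr)^{(N-d-2)/2}.$$
Note that $p_N\to\gamma_d$ locally uniformly.

For $x\in Z_N$ we have $T_N^*x=(T^*P_NT)^{-1/2}T^*x$, and $T^*$ is continuous on $B$. Hence there is $R$, independent of $N$, such that $y'\in S_N'$ and $\Psi_N(u,y')\in\overline U_r$ imply $\norm u\le R$ and $|y'|\le R$. Moreover, in the norm of $B$,
$$\Psi_N(u,y')-Tu-y'\to0,\qquad\partial_u\Psi_N(u,y')-T\to0,$$
uniformly for bounded $\norm u$ and $|y'|$.

For $y'\in S_N'$ with $|y'|\le R$, consider the open convex set
$$\Omega(y')=\{u:\norm u<R+1,\ Tu+y'\in U_{2r}\}.$$
It contains the compact set $\{u:\Psi_N(u,y')\in\overline U_r\}$, and $\Psi_N(\cdot,y')$ maps it into $U_{3r}$. By (\ref{E:quarter}), the map $K_N(u)=K(\Psi_N(u,y'))$ satisfies $\norm{A^{-1}DK_N-I}\le1/2$ on $\Omega(y')$. So $K_N$ is injective there, and $|\det DK_N|\ge2^{-d}|\det A|$. In particular, $G|S_N$ is a submersion at every point of $S_N\cap\overline U_r$.

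{\em Densities.} The Jacobian $J_N$ of $G|S_N$ is given by
$$J_N(x)^2=\det\Bigl[\langle P_NDG_i(x),P_NDG_l(x)\rangle-\tfrac1N\bigl(DG_i(x)x\bigr)\bigl(DG_l(x)x\bigr)\Bigr].$$
Thus $J_N\le J_G$, and
\begin{equation}\label{E:JN}
J_N(x_N)\to J_G(x)\qquad\hbox{if $x_N\in S_N$ and $x_N\to x\in U$ in $B$.}
\end{equation}
Multiply the uniform probability on $S_N$ by $\chi J_N$ and take the image under $K$. Changing variables in $u$, with $y'=y_N$, we find that the image has density
\begin{equation}\label{E:qN}
q_N(z)=\E\sum_{u:\,K_N(u)=z}p_N(u)\frac{(\chi J_N)(\Psi_N(u,y_N))}{|\det DK_N(u)|}.
\end{equation}
The sum has at most one nonzero term and is bounded by a constant. It is continuous in $z$ by the inverse function theorem, so $q_N$ is continuous.

For $\psi\in C_c(\R^k)$, the coarea formula on $S_N$ now gives
$$\frac1{\Haus^{N-1}(S_N)}\int_{S_N\cap G^{-1}(w)}\chi\,(\psi\circ\Phi)\,d\Haus^{N-1-m}=\int_{\R^k}\psi(v)q_N(w,v)\,dv$$
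for almost every $w\in\R^m$. Both sides are continuous in $w$; for the left side this follows from the submersion property. Taking $w=0$, we see that $\Phi_*(\chi\tau_N)$ has density $q_N(0,\cdot)$.

{\em The limit.} We claim that $q_N(z)$ converges, for each $z$, to
$$q(z)=\E\sum_{u:\,K(Tu+y)=z}\gamma_d(u)\frac{(\chi J_G)(Tu+y)}{|\det DK(Tu+y)T|}.$$
Fix a realization with $y_N\to y$. By (\ref{E:quarter}), the equation $K(Tu+y)=z$ has at most one solution with $\chi(Tu+y)\ne0$. Suppose there is one. Near it the maps $K_N$ converge in $C^1$ to a map with invertible derivative. So there are solutions $u_N\to u$ of $K_N(u_N)=z$, and the corresponding terms converge by (\ref{E:JN}). Suppose instead that there is none. Then the sums in (\ref{E:qN}) tend to zero, since otherwise a limit point of the bounded solutions $u_N$ would be such a solution. Bounded convergence proves the claim.

The functions $q_N(0,\cdot)$ are uniformly bounded and vanish outside the bounded set $\Phi(U_r)$. They therefore converge to $q(0,\cdot)$ in $L^1(\R^k)$.

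For $k=0$ we have shown that $\int\chi\,d\tau_N$ tends to the right side of (\ref{E:rho}). As $\tau_N$ does not involve $G$ or $T$, any two of the local measures (\ref{E:rho}) agree near each point of $X$ at which both are defined. Since $B$ is separable, they patch to a single measure $\rho_X$, and (\ref{E:local}) holds for $k=0$. For general $k$, and $r$ small, apply this case to $\chi\,(\psi\circ\Phi)$. It shows that $q(0,\cdot)$ is the density of $\Phi_*(\chi\rho_X)$, and (\ref{E:local}) follows.
\end{proof}

\section{Limit of integrals over curved slices}

Proposition \ref{P:local} leaves open that area may escape from every compact set or collect at singular points. We rule out both by studying the intersection sets
$$I(\eta)=\{t\in S^j:\eta t\in X\},\qquad\eta\in\cL_j.$$
We first prove the following criterion, in which $j=m$, and then verify it in the two cases of Theorem \ref{T:main}.

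\begin{theorem}\label{T:crit}
Suppose that a Borel set $X\subset B$ and an integer $m\ge0$ satisfy these conditions.
\begin{itemize}
\item[(A)] For large $N$, $X\cap S_N$ is covered by countably many $C^1$ submanifolds of $S_N$ of codimension $m$.
\item[(B)] There is an open set $\cO\subset\cL_m$, with $\Prob(\xi\in\cO)=1$, such that near each point of $\cO$ the set $I(\eta)$ consists of a fixed finite number of distinct points $t_i(\eta)$, real analytic in $\eta$. This number is positive somewhere in $\cO$.
\item[(C)] $\limsup_N\E\,(\#I(\xi_N))^p<\infty$ for every $1\le p<\infty$.
\end{itemize}
Then (\ref{E:area}) and (\ref{E:main}) hold, and for admissible $f$,
\begin{equation}\label{E:gcrofton}
\int f\,d\rho_X=\frac12(2\pi)^{-m/2}\,\E\sum_{t\in I(\xi)}f(\xi t).
\end{equation}
\end{theorem}

\subsection{The large-$N$ limit of the Crofton formula}
Let $\nu$ be the Borel measure defined by the right side of (\ref{E:gcrofton}), and let $f$ be admissible. By (B) and (\ref{E:frames}),
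$$\sum_{t\in I(\xi_N)}f(\xi_Nt)\to\sum_{t\in I(\xi)}f(\xi t)\qquad\hbox{almost surely.}$$
The left side is at most $C\,\#I(\xi_N)\,e^{a|\xi_N|^2}$ in absolute value. By (C), (\ref{E:frames}) and H\"older's inequality, it is bounded in $L^{1+\delta}$ for some $\delta>0$ and all large $N$. So the expectations converge, and (A) and (\ref{E:crofton}) give
\begin{equation}\label{E:weak}
\int f\,d\tau_N\to\int f\,d\nu\in\R.
\end{equation}
In particular, $\nu$ is finite. It is nonzero by the last sentence of (B).

\subsection{Identification of the limit}
The points $t_i(\eta)$ themselves supply defining equations for $X$.

\begin{lemma}\label{L:reg}
Assume {\rm (B)}. Let $\eta\in\cO$, $t=t_i(\eta)$ and $x_0=\eta t$. Then $x_0$ is a regular point of $X$ of codimension $m$. Moreover, the map
$$x\mapsto\eta^x=\eta+(x-x_0)\langle t,\cdot\rangle$$
satisfies $\eta^xt_i(\eta^x)=x$ for all $x\in X$ near $x_0$.
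\end{lemma}

\begin{proof}
Since $\eta^xt=x$, we have $x\in X$ exactly when $t\in I(\eta^x)$. For $x$ near $x_0$ the other points $t_l(\eta^x)$ stay away from $t$, so this says that $t_i(\eta^x)=t$. This proves the last assertion. It also shows that near $x_0$ the set $X$ is the zero set of the analytic map $G$, where $G(x)$ is the orthogonal projection of $t_i(\eta^x)$ onto $t^\perp\simeq\R^m$.

It remains to show that $DG(x_0)$ is surjective. Let $v\in t^\perp$, and let $R_s$ be the group of rotations of $\R^{m+1}$ generated by $v\langle t,\cdot\rangle-t\langle v,\cdot\rangle$. We have $I(\eta R_s)=R_s^{-1}I(\eta)$, so $t_i(\eta R_s)=R_s^{-1}t$ for small $s$. Differentiating gives
$$Dt_i(\eta)\bigl[(\eta v)\langle t,\cdot\rangle-x_0\langle v,\cdot\rangle\bigr]=-v.$$
The maps $\eta+sx_0\langle v,\cdot\rangle$ all send $t$ to $x_0\in X$. Hence $t_i$ is constant along them for small $s$, and $Dt_i(\eta)[x_0\langle v,\cdot\rangle]=0$. Therefore $DG(x_0)(\eta v)=-v$.
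\end{proof}

Thus $\nu$ is carried by $\Xr$. By (\ref{E:weak}) and Proposition \ref{P:local} with $k=0$, the measures $\nu$ and $\rho_X$ agree near each point of $\Xr$. Hence $\nu=\rho_X$. This proves (\ref{E:area}) and (\ref{E:gcrofton}).

\subsection{Proof of Theorem \ref{T:crit} for Borel $\phi$}
Let $\Phi$ be real analytic. Call $x_0\in\Xr$ {\em good} if the rank of the differential of $\Phi|X$ is constant near $x_0$. We show that $\rho_X$-almost every point is good.

Take a ball $\cU\subset\cO$ on which $t_i$ is defined, and put $x_i(\eta)=\eta t_i(\eta)$. By Lemma \ref{L:reg}, $x_i$ maps $\cU$ into $\Xr$ and has a differentiable local right inverse through every $\eta$. So the rank of $\Phi|X$ at $x_i(\eta)$ equals the rank of the analytic map $\Phi\circ x_i$ at $\eta$.

Let $k'$ be the maximum of this rank on $\cU$. Applying Lemma \ref{L:null} to a minor of order $k'$ that does not vanish identically, we see that the rank is $k'$ for almost every $\eta\in\cU$. For such $\eta$, the rank of $\Phi|X$ near $x_i(\eta)$ is at least $k'$ by semicontinuity. It is at most $k'$ because nearby points of $X$ lie in $x_i(\cU)$. Countably many balls $\cU$ cover $\cO$, and $\rho_X=\nu$, so almost every point is good.

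At a good point $x_0$ of rank $k'$, choose $k'$ components $\Phi'$ of $\Phi$ such that $(G,\Phi')$ has surjective derivative. By the implicit function theorem, $X$ is locally a product of two balls, with $\Phi'$ as the first projection. Since the rank is constant, $\Phi$ has zero derivative along the second factor. Thus $\Phi=\iota\circ\Phi'$ on $X$ near $x_0$, with $\iota$ continuous. Both $\tau_N$ and $\rho_X$ are carried by $X$, so Proposition \ref{P:local} for $\Phi'$ yields (\ref{E:local}) for $\Phi$ on a ball about $x_0$.

Now let $f$ be admissible and $\epsilon>0$. Choose a compact set of good points outside which $|f|\rho_X$ has mass less than $\epsilon$. Choose finitely many continuous $\chi_l\ge0$, each vanishing outside one of the balls just found, such that $\chi=\sum\chi_l$ is at most $1$ and equals $1$ on the compact set. Then (\ref{E:local}) applies to each $f\chi_l$, and (\ref{E:weak}) applies to $|f|(1-\chi)$. Hence
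$$\limsup_{N\to\infty}\sup_{|\phi|\le1}\left|\int f\,(\phi\circ\Phi)\,d(\tau_N-\rho_X)\right|\le2\int|f|(1-\chi)\,d\rho_X<2\epsilon.$$
Together with (\ref{E:area}), this gives (\ref{E:main}). \qed

\subsection{Proof of Theorem \ref{T:main} for semialgebraic sets}\label{ss:semi}
Let $X$ be defined by finitely many polynomials $q_l$, and fix $j\ge0$. For $\eta\in\cL_j$, let $c(\eta)\in\R^D$ list the coefficients of the polynomials $t\mapsto q_l(\eta t)$. The map $c$ is a continuous polynomial, and $I(\eta)$ is the fiber over $c(\eta)$ of a fixed semialgebraic subset of $\R^D\times S^j$. Let $Q$ and $n_0$ be given by Lemma \ref{L:cells}, and put $\cO_j=\{Q\ne0\}$.

By Lemma \ref{L:null}, $\xi\in\cO_j$ almost surely. Hence $\Prob(Q(\xi_N)\ne0)>0$ for large $N$. The isometries of $\R^{j+1}$ into $Z_N$ form a connected analytic manifold, and $Q$ is analytic, so in fact
\begin{equation}\label{E:generic}
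\Prob(\xi_N\in\cO_j)=1\qquad\hbox{for large }N.
\end{equation}

Let $m_0$ be the least $j$ for which $\Prob(I(\xi)\ne\emptyset)>0$. To see that $m_0\le m$, take a regular point $x_0$ of codimension $m$. Choose $\eta\in\cL_m$ and $t\in S^m$ such that $\eta t=x_0$ and $DG(x_0)\eta$ is invertible on $t^\perp$. By the implicit function theorem, $I$ is nonempty throughout a neighborhood of $\eta$.

Suppose $j<m_0$. Then $I$ is empty on $\cO_j$, since otherwise it would be nonempty on an open set. By (\ref{E:generic}), for large $N$ almost every great $j$-sphere misses $X\cap S_N$. By (\ref{E:crofton}), $X\cap S_N$ then contains no submanifold of $S_N$ of codimension $j$. Taking $j=m_0-1$, we obtain
$$\dim(X\cap S_N)\le N-1-m_0\qquad\hbox{for large }N,$$
which is also true if $m_0=0$. A bounded semialgebraic set of dimension at most $n$ is a finite union of submanifolds of dimension at most $n$, and has finite $\Haus^n$ measure. So (A) holds for $m_0$.

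Now take $j=m_0$. By (\ref{E:crofton}), $I(\xi_N)$ is almost surely finite for large $N$. If $I$ were infinite at a point of $\cO_j$, it would be infinite on an open set, which $\xi_N$ enters with positive probability for large $N$. Thus $I$ is finite on $\cO_j$, and Lemma \ref{L:cells} gives (B). By (\ref{E:generic}), $\#I(\xi_N)\le n_0$ almost surely for large $N$, which gives (C).

Finally, Lemma \ref{L:reg} produces a regular point of codimension $m_0$. Hence $m_0=m$, and Theorem \ref{T:crit} applies. \qed

\medskip
The same argument shows that if a semialgebraic set has no regular point, then $m_0=\infty$, so the codimension of its slices tends to infinity (counting an empty slice as having infinite codimension). Case (a) therefore covers every semialgebraic set whose slices have bounded codimension for large $N$.

\subsection{Proof of Theorem \ref{T:main} for entire functions}
Let $X=F^{-1}(0)$ and $m=1$. Choose $b\in(0,1)$ with $\mu(|F|>b)>0$. By (\ref{E:frames}) there is $\beta>0$ such that, for large $N$, a uniform point $x$ of $S_N$ satisfies
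\begin{equation}\label{E:beta}
\Prob(|F(x)|>b)\ge\beta.
\end{equation}
In particular, $F|S_N$ is a nonzero analytic function. In a chart, each of its zeros is a zero of some partial derivative, of order at least $0$, whose gradient does not vanish there. This gives (A).

For $\eta\in\cL_1$, consider the entire periodic function
$$F_\eta(\theta)=F\bigl(\eta(\cos\theta,\sin\theta)\bigr).$$
By Lemma \ref{L:null}, $F_\eta\not\equiv0$ for almost every $\eta$. Fix such an $\eta$. Around its real zeros, taken modulo $2\pi$, choose disjoint closed discs, centered at those zeros and containing no others. For $\eta'$ in a small ball about $\eta$, all real zeros of $F_{\eta'}$ lie in these discs modulo $2\pi$, and the total multiplicity of the zeros in the discs is constant.

The power sums $\frac1{2\pi i}\oint\theta^lF_{\eta'}'/F_{\eta'}\,d\theta$ of the zeros in the discs are real, and are analytic in $\eta'$. So these zeros are the roots of a monic real polynomial whose coefficients $c(\eta')$ are analytic. Apply Lemmas \ref{L:null} and \ref{L:cells} to the real roots of this polynomial. They give the description in (B) on an open subset of full measure in the ball, and countably many balls suffice. Since $F$ changes sign, $I$ is nonempty on the nonempty open set where $F_\eta(0)>0>F_\eta(\pi/2)$. This proves (B).

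For $|\operatorname{Im}\theta|\le4\pi$ we have
$$|F_\eta(\theta)|\le A(\eta):=e+M(e^{4\pi}|\eta|).$$
By (\ref{E:growth}) and (\ref{E:frames}), every moment of $\log A(\xi_N)$ is bounded in $N$. Lemma \ref{L:jensen} gives
$$\#I(\eta)\le\log A(\eta)+\log^-|F_\eta(0)|.$$
So for (C) it remains to bound the moments of $Y=\log^-|F(x)|$, where $x$ is uniform on $S_N$.

Let $x'$ be an independent copy of $x$, and let $\mathcal C$ be the great circle through the two points. By rotation invariance, $\mathcal C$ is distributed as $\xi_N(S^1)$, and given $\mathcal C$ the point $x$ is uniform on $\mathcal C$. If $\max_{\mathcal C}|F|>b$, parametrize $\mathcal C$ by a frame $\eta$ with $|F_\eta(0)|>b$. Lemma \ref{L:jensen} then bounds $\E[Y^p\mid\mathcal C]$ by $C_p\log^p(A(\eta)/b)$, and $A(\eta)$ depends only on $\mathcal C$. By independence and (\ref{E:beta}),
\begin{align*}
\beta\,\E Y^p&\le\E\bigl[Y^p;\ |F(x')|>b\bigr]\\
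&\le\E\bigl[Y^p;\ \max\nolimits_{\mathcal C}|F|>b\bigr]\le C_p\,\E\log^p\bigl(A(\xi_N)/b\bigr).
\end{align*}
This proves (C), and Theorem \ref{T:crit} applies. \qed

\section{The result for flat slices and for smooth level sets}

\subsection{Flat slices}
Let $H=l^2$ and
$$L=\{v:\langle v,w_i\rangle=p_i,\ 1\le i\le m\},$$
where the $w_i$ are orthonormal. Complete $H$ in the Hilbert--Schmidt norm given by $2|x|^2=\sum4^{-i}x_i^2+\sum\langle x,w_i\rangle^2$. The same equations define an affine set $X\subset B$, and $X\cap S_N=L\cap S_N$.

With $Tu=\sum u_iw_i$, formula (\ref{E:rho}) shows that $\mu_X$ is the law of $Tp+y$. This is the Gaussian measure whose mean is the point of $L$ nearest the origin and whose covariance is the orthogonal projection onto the subspace parallel to $L$. Taking $f=1$ and $\Phi(x)=(x_1,\ldots,x_k)$ in (\ref{E:main}) gives \cite[Theorem 2.1]{PS1}, without the assumption $\Phi(L)=\R^k$.

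If $\Phi(L)=\R^k$, then \cite[Theorem 2.3]{PS2} gives convergence of the means of $\phi\circ\Phi$ for all $\phi\in L^p(\Phi_*\mu_X)$, $p>1$. Applied to $|\phi|^{p'}$ with $1<p'<p$, it gives uniform integrability for large $N$. By truncation, (\ref{E:intro}) then holds in this flat setting for all such $\phi$ and every bounded continuous $f$ on $B$.

\subsection{Level sets of $C^1$ maps}
Without analyticity, convergence still holds in the mean over the levels.

\begin{theorem}\label{T:levels}
Let $G:B\to\R^m$, $m\ge1$, be a $C^1$ map with
$$\log^+\sup_{|x|\le R}\norm{DG(x)}=o(R^2).$$
For $s\in\R^m$, let $\tau_N^s$ be the measure (\ref{E:tau}) for $X=G^{-1}(s)$. Let $\rho^s$ be the Gaussian surface measure on the part of $G^{-1}(s)$ where $DG$ is surjective. Then for every admissible $f$,
$$\lim_{N\to\infty}\int_{\R^m}\left|\int f\,d\tau_N^s-\int f\,d\rho^s\right|ds=0.$$
\end{theorem}

\begin{proof}
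We may assume $f\ge0$. Put $a_N(s)=\int f\,d\tau_N^s$ and $a(s)=\int f\,d\rho^s$. Proposition \ref{P:local}, with finite partitions of unity on compact subsets of the regular part of $G^{-1}(s)$, gives $\liminf a_N(s)\ge a(s)$ for every $s$.

Integrating (\ref{E:rho}) over the levels and changing variables in $u$ gives $\int a\,ds=\int fJ_G\,d\mu$. The coarea formula on $S_N$ gives $\int a_N\,ds=\E\,(fJ_N)(x_N)$, where $x_N=\sqrt N P_Ng/\norm{P_Ng}$. Now (\ref{E:JN}) holds at every point of $B$, and $J_N\le\norm{DG}^m$. So (\ref{E:frames}) and the growth assumption yield $\int a_N\,ds\to\int a\,ds<\infty$.

By dominated convergence $\int(a-a_N)^+ds\to0$, and the result follows from $|a_N-a|=a_N-a+2(a-a_N)^+$.
\end{proof}

\subsection{The role of the hypotheses}\label{ss:ex}
Arbitrary bounded Borel functions on $B$ cannot be allowed in (\ref{E:intro}): already for $X=B$, the indicator of $\bigcup Z_N$ has spherical mean $1$ and Gaussian mean $0$. In the following three examples $H=l^2$, and the coordinates are continuous on $B$.

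\smallskip
{\em Smoothness and finite area do not suffice.} For $n=4,9,16,\ldots$ and $0<s<1/4$, let
$$C_{n,s}=\{x:(x_1-\sqrt n)^2+x_2^2+\cdots+x_{n+1}^2=s^2\}.$$
For fixed $n$, its Gaussian area is $O(s^n)$, whereas $C_{n,s}\cap S_n$ is an $(n-2)$-sphere of radius at least $s/2$. Take $\lceil s_n^{1-n}\rceil$ of these cylinders, with distinct radii in $(s_n/2,s_n)$. If $s_n$ is small enough, their total Gaussian area is at most $2^{-n}$ and their total $\tau_n$-measure is at least $n$.

Let $X$ be the union of all these cylinders and the hyperplane $\{x_1=0\}$. It is a closed real-analytic hypersurface with $\rho_X(B)<\infty$. The means of $f(x)=\max(0,1-|x_1|)$ tend to $0$ along the squares, but $\int f\,d\mu_X>0$.

\smallskip
{\em The change of sign in {\rm (b)} cannot be dropped.} We use the construction of Cornalba and Shiffman \cite{CS}. For strictly increasing integers $c_i\ge e^{4^i}$, let
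$$F_1(z)=\prod_{i\ge1}(1-2^{-i}z),\qquad F_2(z,w)=\sum_{i\ge1}\frac{2^{-c_i^2}F_1(z)}{1-2^{-i}z}\prod_{l=1}^{c_i}(w-1/l).$$
Both are bounded by $\exp(C\log^2(2+R))$ for $|z|,|w|\le R$. Their common zeros are the points $(2^i,1/l)$, $1\le l\le c_i$. So $F_1(x_1)^2+F_2(x_1,x_2)^2$ has moderate growth, but its zero set, of codimension $2$, has infinite Gaussian area.

\smallskip
{\em The $L^p$ theorem of \cite{PS2} does not extend to curved slices.} Let $q(x)=\sum_{i\ge2}\lambda_ix_i^2$, with summable weights $0<\lambda_i\le1$. Take $|x|^2=x_1^2+q(x)$, and let $X$ be the paraboloid $\{x_1=q(x)\}$. By (\ref{E:rho}) with $Tu=ue_1$,
$$\mu_X(x_1<\epsilon)\le C\,\Prob(q(g)<\epsilon).$$

We choose the weights inductively, starting from $\lambda_2=1$ and $N_1=3$. Given the weights with $i<N_j$, put $\lambda_{N_j}=2^{-j-2}/N_j$. This determines $X\cap S_{N_j}$. The slice contains a point in the span of $e_1$ and $e_{N_j}$; there the intersection is transversal and $0<x_1\le2^{-j-2}$. Hence
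$$\delta_j=\ovs_{N_j}(x_1<2^{-j-1})>0.$$
Give the next $n_j$ coordinates the weight $2^{-j}/n_j$, and put $N_{j+1}=N_j+n_j+1$. By the law of large numbers, we can take $n_j$ so large that $\Prob(q(g)<2^{-j-1})\le(2^{-j}\delta_j)^j$.

The function $\phi=\sum_j(j/\delta_j)1_{[0,2^{-j-1})}$ then satisfies $\phi(x_1)\in L^p(\mu_X)$ for every $p<\infty$. Its mean over $X\cap S_{N_j}$ is at least $j$.

\section{Some lemmas on frames and analytic functions}

We collect here the auxiliary results used above.

\subsection{Limits of frames}

\begin{lemma}\label{L:frames}
The assertions (\ref{E:frames}) hold for every $j\ge0$.
\end{lemma}

\begin{proof}
Almost surely $P_N\xi\to\xi$, and $N^{-1}(P_N\xi)^*(P_N\xi)\to I$ by the law of large numbers. This gives the first assertion.

Since $|h|\le\norm h$, we have $\E e^{b|g|^2}<\infty$ for $0\le b<1/2$ \cite[Corollary 3.2]{LT}. Write $P_Ng=r_Nx_N$, where $x_N$ is uniform on $S_N$ and $r_N=\norm{P_Ng}/\sqrt N$ is independent of $x_N$. Two applications of the conditional Jensen inequality give
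$$\E e^{b(\E r_N)^2|x_N|^2}\le\E e^{b|P_Ng|^2}\le\E e^{b|g|^2}.$$
As $\E r_N\to1$ and $|x_N|\le\sqrt N$, this settles the case $j=0$. In general, $|\xi_N|$ is at most $(1-\epsilon)^{-1}$ times the maximum of $|\xi_Nt|$ over a finite $\epsilon$-net of $S^j$. Each $\xi_Nt$ is uniform on $S_N$, so it suffices to choose $\epsilon$ with $a(1-\epsilon)^{-2}<1/2$.
\end{proof}

\subsection{Zeros of analytic functions}
In the next two lemmas, $\cU$ is a nonempty connected open subset of $\cL_j$.

\begin{lemma}\label{L:null}
If $h$ is real analytic on $\cU$ and not identically zero, then $\Prob(\xi\in\cU,\ h(\xi)=0)=0$.
\end{lemma}

\begin{proof}
Fix a countable subset of $H^{j+1}$ that is dense in $\cL_j$. At any zero $\eta$ of $h$, some homogeneous term of the Taylor series is nonzero. Hence $\partial_v^nh(\eta)\ne0$ for some $n\ge1$ and some $v$ in the countable set. For fixed $v$ and $n$, the Borel set $\{h=0,\ \partial_v^nh\ne0\}$ meets each line parallel to $v$ in a countable set. It is null because the conditional laws of $\xi$ on these lines are nondegenerate Gaussians.
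\end{proof}

\begin{lemma}\label{L:cells}
Let $c:\cU\to\R^D$ be real analytic, and let $W\subset\R^D\times\R^l$ be semialgebraic. There are a real-analytic function $Q\not\equiv0$ on $\cU$ and an integer $n_0$ with the following property. Near each point where $Q\ne0$, either all the fibers $W_{c(\eta)}$ are infinite, or they consist of a fixed number $n\le n_0$ of distinct points, real analytic in $\eta$.
\end{lemma}

\begin{proof}
We use cylindrical decomposition with analytic cells \cite[\S\S2.3 and 2.9]{BCR}. It partitions $\R^D$ into finitely many semialgebraic analytic submanifolds. Over each of them, either all fibers of $W$ are infinite, or $W$ is a finite disjoint union of graphs of analytic maps. Let $n_0$ be the largest number of graphs that occurs.

The cell containing a point is determined by the signs of finitely many polynomials $P$. Let $Q$ be the product of those functions $P\circ c$ that are not identically zero. Then $Q\not\equiv0$, since $\cU$ is connected. Where $Q\ne0$, the signs of all the $P\circ c$ are locally constant, so $c(\eta)$ locally remains in one cell. Composing $c$ with the analytic maps on that cell proves the lemma.
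\end{proof}

The last lemma is a classical consequence of the Poisson--Jensen formula.

\begin{lemma}\label{L:jensen}
Let $h$ be holomorphic on $\{|z|<4\pi\}$, with $|h|\le A$ and $h(0)\ne0$. Put $v=\log(A/|h|)$. Then $h$ has at most $v(0)$ zeros in $[-\pi,\pi]$, and
$$\int_{-\pi}^\pi v(\theta)^p\,d\theta\le C_p\,v(0)^p\qquad\hbox{for }1\le p<\infty.$$
\end{lemma}

\begin{proof}
Factoring out the Blaschke product gives $v=v_0+\sum_w\mathcal G(\cdot,w)$. Here $v_0\ge0$ is harmonic, $\mathcal G$ is the Green function of the disc, and $w$ runs over the zeros of $h$. Since $\mathcal G(0,w)=\log(4\pi/|w|)>1$ for $|w|\le\pi$, the first assertion follows.

By Minkowski's inequality, it now suffices to bound the $L^p[-\pi,\pi]$ norm of each summand by a constant times its value at $0$. For $v_0$, and for $|w|\ge2\pi$, this is Harnack's inequality on $\{|z|<2\pi\}$. For $|w|<2\pi$ we have $\mathcal G(0,w)\ge\log2$ and $\mathcal G(z,w)\le\log(8\pi/|z-w|)$, and the $L^p$ norm of the last function is bounded uniformly in $w$.
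\end{proof}

\end{document}
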